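# Range-Summing BCH Random Variables Becomes #P-Hard at 8-Wise Independence

Claude

*Autonomous unpublished manuscript*

Sketching an interval requires the sum of the pseudo-random signs inside it. For the BCH generating scheme, this sum has been declared intractable from 5-wise independence onward, but the published argument is not valid. In this paper we determine where the problem becomes hard. Our hardness results concern worst-case seeds, and GF(2ⁿ) is represented in a polynomial basis. Our contributions are: (a) we prove that a scheme built from a fixed set of powers in GF(2ⁿ) is range-summable in polynomial time if every exponent has at most two ones in binary, and is #P-hard to range-sum otherwise, (b) we deduce that BCH is fast range-summable for k ≤ 7 and #P-hard for every fixed k ≥ 8, (c) we show that the hardness persists with additive error |J|^θ on an interval J, for every fixed θ < 2/3, (d) we show that the polynomials over primes scheme is #P-hard from k = 3, under zero-error randomized reductions, and that BCH5 is #P-hard if its cube is computed over the integers.

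Categories and Subject Descriptors: F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Computations in finite fields; G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sketches, fast range-summation, BCH codes, Weyl sums

## 1. INTRODUCTION

An AMS-sketch [Alon et al. 1996] adds up the items of a relation after giving each a pseudo-random sign. When the items arrive as intervals, the sketch can be maintained efficiently only if the signs are *fast range-summable*, that is, if their sum over an interval can be computed in time polynomial in the number of bits of its end-points. The standard source of k-wise independent signs is the BCH scheme [Alon et al. 1986], whose seeds are essentially as short as possible.

[Rusu and Dobra 2007] classify the classical schemes by this property. Their Theorems 4.11 and 4.12 state that it fails for BCH with k ≥ 5 and for polynomials over primes with k = 2. Both arguments look for a cubic term in the generating function and then invoke the hardness of counting the zeros of cubic polynomials. However, a scheme supplies only very special polynomials. BCH9 has 4n + 1 seed bits, while a cubic polynomial in n bits has about n³/6 coefficients. In fact, for every fixed k, the BCH sum over the *entire* domain is computable in polynomial time. It amounts to counting the points of a curve z² + z = φ(x) of fixed degree over GF(2ⁿ), which the algorithm of [Lauder and Wan 2008] does.

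We therefore ask at which degree of independence, if any, range-summing BCH variables really becomes hard. The answer is eight. With worst-case seeds and the usual polynomial basis of GF(2ⁿ), our contributions are:

—We prove a dichotomy for all schemes built from a fixed set of powers i^d in GF(2ⁿ). Range-summation takes polynomial time if every d has at most two ones in binary, and it is #P-hard otherwise. The main work is a reduction that places an arbitrary cubic polynomial inside a single power, such as i⁷, on a single dyadic interval.

—We deduce that BCHk is fast range-summable for k ≤ 7 and #P-hard for k ≥ 8. Theorem 4.11 of Rusu and Dobra is thus false for k = 5, 6, 7. More generally, every 8-wise independent scheme in this class is #P-hard to range-sum.

—We show that approximation does not remove the hardness. The sum over an interval J has standard deviation |J|^{1/2}, but it remains #P-hard to compute with additive error |J|^θ for every fixed θ < 2/3.

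—We settle two schemes that use integer arithmetic. Polynomials over primes are fast range-summable for k = 2 and #P-hard for k ≥ 3, under zero-error randomized reductions. The variant of BCH5 that Rusu and Dobra implement, with an integer cube, is #P-hard, although BCH5 itself is not.

Section 2 defines the problem and reviews what is known about it. Section 3 treats the tractable schemes, and Section 4 proves the dichotomy. Section 5 deals with integer arithmetic, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Generating Schemes

The domain is I = {0, …, 2ⁿ − 1}, and a seed S defines the signs ξ_i = (−1)^{f(S,i)}. We identify an integer with the polynomial in GF(2)[t] whose coefficients are its bits. The field GF(2ⁿ) is GF(2)[t]/(π_n), where π_n is irreducible of degree n. The sequence (π_n) is arbitrary and is known to all algorithms.

*Definition 2.1.* Let D be a finite set of positive integers that does not depend on n. The **power scheme** with exponents D has a seed consisting of a bit s₀ and an n-bit vector S_d for each d ∈ D. Its generating function is

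$$f(S,i)=s_0\oplus\bigoplus_{d\in D}S_d\cdot i^d,$$

where i^d is computed in GF(2ⁿ) and · is the dot-product of bit vectors. The **weight** of d is the number of ones in its binary representation.

The k-wise independent scheme BCHk has D = {1, 3, …, 2⌊k/2⌋ − 1}, with s₀ omitted when k is even. Another k-wise independent scheme outputs a fixed bit of a random polynomial of degree less than k over GF(2ⁿ) [Wegman and Carter 1981]. Every linear form in the bits of z is that bit of cz for exactly one field element c. Hence this is the power scheme with D = {1, …, k − 1}, after a linear change of seed.

### 2.2 Problem Formulation

The **range-summation problem** is to compute

$$g(J,S)=\sum_{i\in J}(-1)^{f(S,i)},$$

given n, the seed S and the end-points of an interval J ⊆ I. A scheme is **fast range-summable** if this takes time polynomial in n for all seeds and intervals. Every interval is a disjoint union of at most 2n *dyadic* intervals, which have the form [q2^j, (q+1)2^j). Reductions are deterministic polynomial-time Turing reductions unless stated otherwise.

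[Calderbank et al. 2005] range-sum the 7-wise independent Reed-Muller scheme RM7, which has Θ(n²) seed bits. They also range-sum a 5-wise independent subcode with O(n) seed bits. [Meng et al. 2022] handle arbitrary k by simulating a tree of partial sums. Their generator is not a power scheme, so our hardness results do not apply to it.

### 2.3 XOR-AND Counting

For a polynomial F over GF(2) in ν variables, let gap(F) = Σ_z (−1)^{F(z)}, summed over z ∈ GF(2)^ν. We use the following result.

THEOREM 2.2 [Ehrenfeucht and Karpinski 1990]. *For polynomials of degree at most 2, gap(F) can be computed in time O(ν³). For polynomials of degree 3, computing gap(F) is #P-hard.*

[Cai et al. 2010] extend this to other moduli. Related counting problems are proved hard in [Cheng et al. 2013] and [Maeda and Yano 2026]. In these results the number of variables or the degree grows with the input. Our sums have one variable and a fixed degree, and we know of no earlier hardness result for such Weyl sums.

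We also need a standard fact about quadratic forms. Let Q be a polynomial of degree at most 2 on a GF(2)-vector space W, with Q(0) = 0. The form ⟨y, v⟩ = Q(y+v) + Q(y) + Q(v) is bilinear. The *radical* Rad is the set of v ∈ W such that ⟨y, v⟩ = 0 for all y ∈ W.

PROPOSITION 2.3. *Suppose that Q vanishes on a subspace H of W. One can compute in polynomial time a linear form ℓ that agrees with Q on Rad + H. For any such ℓ, the sum Σ_{y∈W} (−1)^{Q(y)+ℓ(y)} is not zero.*

PROOF. The bilinear form vanishes on Rad + H, so Q is linear on this subspace. Let ℓ be any linear extension to W. The square of the sum is

$$\sum_{v\in W}(-1)^{Q(v)+\ell(v)}\sum_{y\in W}(-1)^{\langle y,v\rangle}=|W|\cdot|\mathrm{Rad}|.\qquad\square$$

## 3. FAST RANGE-SUMMABLE POWER SCHEMES

The tractable case rests on a classical fact of coding theory: the degree of i^d in the bits of i is at most the weight of d [MacWilliams and Sloane 1977]. We spell out the consequence in order to complete the dichotomy.

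PROPOSITION 3.1. *If every d ∈ D has weight at most 2, the power scheme can be range-summed in time O(n⁴).*

PROOF. Write i = Σ_u i_u t^u. Squaring is additive, so i^{2^x} = Σ_u i_u t^{u2^x} is linear in the bits. For d = 2^x + 2^{x'},

$$S_d\cdot i^d=\bigoplus_{u,v}i_ui_v\,\Big(S_d\cdot\big(t^{u2^x+v2^{x'}}\bmod\pi_n\big)\Big).$$

Thus f is an explicit polynomial of degree at most 2. A dyadic interval fixes some bits and leaves the others free, so Theorem 2.2 gives its sum in time O(n³). At most 2n dyadic intervals are needed. □

*Example 3.2.* For π₄ = t⁴ + t + 1, the least significant bit of i³ is i₀ ⊕ i₀i₂ ⊕ i₁i₂ ⊕ i₁i₃. No bit of i³ has the cubic term that the argument of Rusu and Dobra requires.

The exponents 1, 3 and 5 have weight at most 2. Hence BCH7 has the independence of RM7 and the same bound on its range-summation time. Its seed has only 3n + 1 bits, which for n = 32 is 97 bits instead of 529.

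## 4. HARD POWER SCHEMES

In this section we show that one exponent of weight at least 3 causes hardness. Two obstacles have to be overcome. A single coefficient of y⁷ mixes many monomials in the bits of y, and an interval gives no direct way of fixing some low bits while leaving others free.

We use the quadratic powers to cancel most terms of the sum, in two rounds. The first round leaves only those y whose bits repeat at geometrically spaced positions. This repetition lets us isolate individual quadratic monomials. The second round uses these monomials to make the low-order part of y sparse. We can then isolate individual cubic monomials.

### 4.1 Construction

Fix powers of two A, B ≥ 2 and put δ = 1 + A + AB. For BCH, the case to keep in mind is A = B = 2 and δ = 7.

Until Section 4.4 we work in GF(2)[t], without any modulus. The coefficient of t^w in y is written y_w or [t^w]y, and it is 0 when w is not a nonnegative integer. Define

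$$\Delta(y)=y+y^B,\qquad \Phi(y)=y\,\Delta(y)^A=y^{1+A}+y^{1+AB}.$$

The map Δ is additive. We always write a for Δ(y), so that

$$a_w=y_w+y_{w/B},\qquad a_0=0.\tag{1}$$

The input is a polynomial F(z₁, …, z_ν) of degree at most 3. A constant term only changes the sign of gap(F), so we assume there is none. Since z² = z, we can write F as a sum of monomials z_i z_j z_l, with repeated indices allowed.

We first choose the positions that will carry the variables, by the usual greedy method for Sidon-type sets.

PROPOSITION 4.1. *Let Z = 2δν⁶. One can compute in polynomial time distinct even integers c₁, …, c_ν in [Z, Z + Z/δ) such that the ν³ numbers c_i + Ac_j + ABc_l are distinct.*

PROOF. The subsets of {1, A, AB} have distinct sums. Hence distinct triples (i, j, l) give distinct linear forms γ_i + Aγ_j + ABγ_l in unknowns γ₁, …, γ_ν. Their pairwise differences are fewer than ν⁶ nonzero forms.

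Choose the γ_j in order from {0, …, ν⁶ − 1}. Each difference forbids at most one value of the last unknown it involves, so a choice always exists. Put c_j = Z + 2γ_j. The triples (j, j, j) show that these numbers are distinct. □

The remaining parameters are

$$P=(\delta+1)Z,\qquad r=4P,\qquad T=\text{the least power of }B\text{ exceeding }Ar,$$

$$R=rT,\qquad s=2AR+1,\qquad m=s-Ar+1.$$

For fixed δ we have m = O(ν¹²). Note that s is odd and that

$$m>AR>(Ar)^2,\qquad Am>s.\tag{2}$$

We call c₁, …, c_ν the *data* positions. The other integers in [1, P) are the *blocked* positions. Each blocked position u has its own *control* position e(u) = 2P + 2u, which is even and satisfies r/2 + 2 ≤ e(u) ≤ r − 2.

Let X be the space of polynomials of degree less than m. We define three functions on X with values in GF(2):

$$Q(y)=[t^s]\,\Phi(y),$$

$$G(y)=\sum_{u\text{ blocked}}[t^{\,e(u)T+Au}]\,\Phi(y),$$

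$$C(y)=\sum_{z_iz_jz_l\text{ in }F}[t^{\,c_i+Ac_j+ABc_l}]\,y^\delta .$$

The function Q is quadratic. The exponents in G are less than R, so G depends only on y mod t^R. The exponents in C lie in [δZ, P), so C depends only on y mod t^P.

We also define three subspaces of X:

$$V=\{y\in X: a_u=0\text{ for }r\le u<R\},$$

$$W=\{y\in V: a_u=0\text{ for all blocked }u\},$$

$$H=\operatorname{span}\{t^w: s/3<w<m\}.$$

Since s/3 > R, every y ∈ H is divisible by t^R, and therefore H ⊆ W. For such y, the polynomial Φ(y) is divisible by t^{s+1}. Hence Q vanishes on H.

### 4.2 Isolating Monomials

The cancellations will come from two families of translations:

$$h_u=t^{s-Au}\quad(r\le u<R),\qquad v_e=\sum_{j\ge0,\ eB^j<m}t^{eB^j}\quad(e\text{ even},\ 0<e<r).$$

LEMMA 4.2. *For all y ∈ X:*

(1) *h_u ∈ H and Q(y + h_u) = Q(y) + a_u;*

(2) *Δ(v_e) ≡ t^e (mod t^R) and Q(y + v_e) = Q(y).*

PROOF.

(1) We have s/2 < s − Au ≤ m − 1. Thus h_u ∈ H and Δ(h_u)^A ≡ 0 (mod t^{s+1}). It follows that

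$$Q(y+h_u)=[t^s](y+h_u)a^A=Q(y)+[t^{Au}]a^A=Q(y)+a_u.$$

(2) The sum Δ(v_e) telescopes to t^e + t^{e'} with e' ≥ m. By the inequalities (2), it is congruent to t^e modulo t^R, and its A-th power is congruent to t^{Ae} modulo t^{s+1}. Hence

$$Q(y+v_e)=Q(y)+y_{s-Ae}+[t^s]\,v_e\,(a^A+t^{Ae}).$$

The second term vanishes because s − Ae ≥ m. The third vanishes because both factors have only even exponents, while s is odd. □

The next lemma shows that, on V, each summand of G is the product of just two bits, one of a and one of y.

LEMMA 4.3. *For y ∈ V, G(y) = Σ_{u blocked} a_u y_{e(u)}.*

PROOF. By (1), we have y_w = y_{w/B} for every integer w ∈ [r, R). This also holds for non-integer w, since both sides are then zero.

Write T = B^κ. If rT/2 ≤ w < R, then all of w, w/B, …, w/B^{κ−1} lie in [r, R). Applying the relation κ times gives

$$y_w=y_{w/T}\qquad(rT/2\le w<R).\tag{3}$$

Let u be blocked and put e = e(u). Since eT + Au < R, and a_x = 0 for r ≤ x < R,

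$$[t^{eT+Au}]\,y\,a^A=\sum_{0\le x<r}a_x\,y_{eT+A(u-x)}.$$

Here |A(u − x)| < Ar < T. Each index of y therefore lies strictly between (e − 1)T and (e + 1)T, which is within the range of (3). By (3), its coefficient vanishes unless the index is divisible by T, and that happens only for x = u. The remaining term is a_u y_{eT} = a_u y_e. □

*Example 4.4.* Take A = B = 2 and the small illustrative values r = 8 and T = 32. On V, the bit y₆ is repeated at positions 12, 24, 48, 96 and 192. The coefficient of t¹⁹⁴ is y₂y₆ + y₁y₆ in y³, and it is y₂y₆ in y⁵. The coefficient of t¹⁹⁴ in Φ(y) is thus the single monomial y₁y₆ = a₁y₆.

LEMMA 4.5. *For y ∈ W, put z_j = a_{c_j}. Then C(y) = F(z₁, …, z_ν).*

PROOF. Let b = Σ_j z_j t^{c_j}. By the definition of W, we have a ≡ b (mod t^P). Equation (1) determines y from y₀ and a, and it gives

$$y\equiv y_0+b+b^B+b^{B^2}+\cdots\pmod{t^P}.$$

Expand y^δ = y · y^A · y^{AB} modulo t^P. Each term is b^{w₁+w₂+w₃}, possibly multiplied by y₀. Each w_i is either zero or a power of two, and the nonzero values satisfy w₂ ≥ A and w₃ ≥ AB. Put w = w₁ + w₂ + w₃. There are three cases.

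—If w < δ, then b^w has degree less than (δ − 1)(Z + Z/δ) < δZ.

—If w > δ, then b^w is divisible by t^{(δ+1)Z} = t^P.

—If w = δ, then w₁, w₂, w₃ are 1, A, AB in some order, because δ has weight 3. The lower bounds on w₂ and w₃ force exactly this order. So there is one such term, and its coefficient is 1.

Consequently y^δ has the same coefficients in [δZ, P) as

$$b^\delta=\sum_{i,j,l}z_iz_jz_l\,t^{\,c_i+Ac_j+ABc_l}.$$

These exponents are distinct by Proposition 4.1. Each summand of C is therefore the corresponding monomial of F. □

### 4.3 The Reduction

Algorithm *EmbedCubic* assembles the construction. It adds a linear form ℓ, which guarantees that the surviving terms do not also cancel.

```
EmbedCubic(F)
1  compute the positions and parameters of Section 4.1
2  compute bases of W and H
3  apply Proposition 2.3 to Q on W, and extend ℓ linearly to X
4  K ← 2^(−ν) · Σ_{y∈W} (−1)^(Q(y)+ℓ(y))      ▷ by Theorem 2.2
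5  return m, E = Q + ℓ + G + C, K
```

THEOREM 4.6. *For fixed δ, Algorithm EmbedCubic runs in polynomial time. The function E is a sum of coefficients of y, y^{1+A}, y^{1+AB} and y^δ. Moreover,*

$$\sum_{\deg y<m}(-1)^{E(y)}=K\cdot\operatorname{gap}(F),\qquad |K|\ge2^{\,2m/3-\sqrt m}.$$

PROOF. The running time and the form of E follow from the construction.

Let e be a data or control position. By Lemma 4.2, the polynomial v_e lies in W and in the radical of Q on W, and Q(v_e) = 0. Hence ℓ(v_e) = 0, and Q + ℓ is invariant under translation by v_e. Also ℓ(h_u) = 0, because h_u ∈ H.

*The terms outside V cancel.* For y ∈ X \ V, let u be the least index in [r, R) with a_u = 1. Pair y with y + h_u. This changes neither y nor a modulo t^R, so the pairing is an involution. It preserves G, C and ℓ, and by Lemma 4.2 it changes Q by 1. Paired terms therefore have opposite signs.

*The terms in V \ W cancel.* For y ∈ V \ W, let u be the least blocked position with a_u = 1. Pair y with y + v_{e(u)}, which also lies in V. Since Be(u) > r, the only coefficient of y below r that changes is y_{e(u)}. In particular, y and a are unchanged modulo t^P, so this pairing is also an involution and preserves C. It preserves Q + ℓ, and by Lemma 4.3 it changes G by a_u = 1.

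*The terms in W give gap(F).* On W we have G = 0 and C = F(z), by Lemmas 4.3 and 4.5. Let

$$W_z=\{y\in W:(a_{c_1},\dots,a_{c_\nu})=z\}.$$

Translation by v_{c_j} flips z_j, fixes the other coordinates of z, and preserves Q + ℓ. The sum of (−1)^{Q+ℓ} is therefore the same on all 2^ν sets W_z, and this common value is K. The identity follows.

*The size of K.* By Proposition 2.3, K ≠ 0. The space W₀ is a union of cosets of H. Since Q vanishes on H, the function Q + ℓ is affine on each coset, and each coset contributes 0 or ±|H|. Thus |K| ≥ |H|. Finally, s = m + Ar − 1, and the inequalities (2) give

$$\dim H\ge m-1-\frac s3>\frac{2m}3-1-\frac{Ar}3\ge\frac{2m}3-\sqrt m.\qquad\square$$

### 4.4 The Dichotomy

Theorem 4.6 uses four different powers. A single power supplies all of them if the interval is placed far from the origin.

THEOREM 4.7. *Fix a finite set D of exponents and any sequence (π_n).*

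(1) *If every d ∈ D has weight at most 2, the power scheme is fast range-summable.*

(2) *Otherwise, range-summation is #P-hard. This holds even if J is dyadic, s₀ = 0, only one vector S_d is nonzero, and an additive error of |J|^θ is allowed, for any fixed θ < 2/3.*

PROOF. Part (1) is Proposition 3.1. For part (2), choose d ∈ D with ones in three binary positions x < x' < x''. Let A = 2^{x'−x} and B = 2^{x''−x'}.

Run *EmbedCubic* on F. Put M = dm, take n = d²m + 1, and let J = [2^M, 2^M + 2^m). The elements of J are the polynomials i = t^M + y with y ∈ X.

Write w ⪯ d when every binary one of w is also a one of d. Since squaring is additive,

$$i^d=\sum_{w\preceq d}t^{M(d-w)}\,y^w.$$

This polynomial has degree dM < n, so no reduction modulo π_n takes place. Each y^w has degree less than M, so the summands occupy disjoint blocks of bits. Every coefficient of y^w that is not identically zero is therefore a bit of i^d.

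For each w ∈ {1, 1 + A, 1 + AB, δ} we have 2^x w ⪯ d. Moreover, y^{2^x w} has the same coefficients as y^w, spread out by a factor of 2^x. Hence E(y) = S_d · i^d for an explicit vector S_d. Setting the rest of the seed to zero gives

$$g(J,S)=K\cdot\operatorname{gap}(F).$$

By adding unused variables to F, we may assume that m exceeds any given constant. Then |J|^θ = 2^{θm} < |K|/2. Dividing an approximation of g by K and rounding recovers gap(F), which is #P-hard by Theorem 2.2. □

COROLLARY 4.8. *BCHk is fast range-summable for k ≤ 7, and it is #P-hard to range-sum for every fixed k ≥ 8. The same holds for one bit of a random polynomial of degree less than k over GF(2ⁿ).*

PROOF. The least integer of weight 3 is 7. In both schemes it is an exponent exactly when k ≥ 8. □

COROLLARY 4.9. *If a power scheme is 8-wise independent for some n ≥ 3, then it is #P-hard to range-sum.*

PROOF. Suppose that all exponents have weight at most 2. On {0, …, 7}, the function f is then a polynomial of degree at most 2 in three bits. Such a polynomial takes the value 1 an even number of times. Hence ξ₀ξ₁⋯ξ₇ = 1 for every seed, which contradicts 8-wise independence. □

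The result can also be stated without reference to sketches. The *Weyl sums* over GF(2)[t], studied for example in [Lê et al. 2013], have the form

$$\sum_{\deg y<m}(-1)^{L_1(y)+L_2(y^2)+\cdots+L_d(y^d)},$$

where the L_j are linear forms in the coefficients. Let m be given in unary and the L_j by their coefficient vectors. For d ≤ 6 the exponent is quadratic in the bits of y, so the sum is computable in polynomial time. For d = 7 it is #P-hard, by Theorem 4.6 with A = B = 2.

## 5. SCHEMES BASED ON INTEGER ARITHMETIC

Carries make integer arithmetic hard at a lower degree, and the proofs are shorter. Both schemes in this section can be expressed through the square wave sq(x) = (−1)^{⌊2x⌋}, which has period 1.

### 5.1 Quadratic Square Waves

We reduce from the #P-complete problem #SUBSET-SUM. Given positive integers w₁, …, w_ν and a target 0 ≤ w ≤ Σ w_j, it asks for the number of subsets with sum w. The next proposition is a counting version of the construction of [Manders and Adleman 1978]; the idea is theirs.

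PROPOSITION 5.1. *From such an instance one can compute in polynomial time an integer Y, an odd integer M and a quadratic polynomial h with integer coefficients, such that the number of solutions equals the number of integers y ∈ [0, Y] with M | h(y).*

PROOF. Let Λ be the least power of 3 exceeding Σ w_j. Let p₁, …, p_ν be the first ν primes greater than 3. Let q_j be the least power of p_j exceeding 2νΛ, and put M₀ = Π q_j.

The congruence b_j M₀/q_j ≡ w_j (mod Λ) has two solutions b_j ∈ [1, 2Λ]. They differ by Λ, so we can choose one that is not divisible by p_j. Put η_j = b_j M₀/q_j and Y = Σ η_j. Then Y < M₀.

Modulo q_j, the number Y is congruent to the unit η_j, and every other η_l vanishes. Thus q_j divides y(y − Y) exactly when y ≡ 0 or y ≡ η_j (mod q_j). By the Chinese remainder theorem, the roots of y(y − Y) modulo M₀ in [0, Y] are exactly the 2^ν distinct subset sums of the η_j.

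Such a root is congruent to w modulo Λ exactly when the corresponding w_j add up to w. Take M = ΛM₀ and h(y) = Λy(y − Y) + M₀(y − w). □

*Definition 5.2.* A scheme **imitates quadratics** if the following task takes polynomial time. The input is an integer Y, a rational ε > 0 and rationals λ₀, λ₁, λ₂ ∈ [0, 1). The output is a domain, a seed and an offset x such that, for 0 ≤ y ≤ Y, we have ξ_{x+y} = sq(ψ_y) for some ψ_y at distance less than ε, modulo 1, from λ₀ + λ₁y + λ₂y².

LEMMA 5.3. *A scheme that imitates quadratics is #P-hard to range-sum.*

PROOF. With Y, M and h from Proposition 5.1, let φ_±(y) = (4h(y) ± 1)/(4M). Since M is odd, sq(φ₊(y)) − sq(φ₋(y)) equals 2 if M | h(y), and it equals 0 otherwise.

Each φ_±(y) is at distance at least 1/(4M) from every multiple of 1/2. A smaller perturbation therefore does not change its square wave. Reduce the coefficients of φ₊ and φ₋ modulo 1, and imitate each with ε = 1/(4M). The difference of the two range-sums is twice the number of solutions. □

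### 5.2 Polynomials over Primes Scheme

This scheme takes ξ_i = (−1)^{(Σ_{j<k} a_j i^j) mod p} for 0 ≤ i < p. The odd prime p is part of the input, and running time is measured in log p. The tractable case below is essentially the Euclidean counting method of [Aduri and Tirthapura 2005]. It shows that Theorem 4.12 of Rusu and Dobra is false as well.

THEOREM 5.4. *The polynomials over primes scheme is fast range-summable for k = 2. For every fixed k ≥ 3, range-summation is #P-hard under zero-error randomized reductions. Randomness is used only to find a prime of a given size.*

PROOF. Write a_j ≡ 2b_j (mod p). For any integer b, the residue 2b mod p equals 2b − p⌊2b/p⌋, so it has the parity of ⌊2b/p⌋. Hence

$$\xi_i=\operatorname{sq}\Big(\sum_j b_j i^j/p\Big).$$

For k = 2, use the identity sq(x) = 1 − 2⌊2x⌋ + 4⌊x⌋. It reduces the range-sum to two sums of floors of linear functions, which the Euclidean algorithm evaluates in polynomial time.

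For k ≥ 3, we imitate quadratics with offset 0 and ε ≤ 1. Find a prime p > 2(1 + Y)²/ε of polynomial length, by sampling and primality testing. Put b_j = ⌊λ_j p⌋ for j ≤ 2, and b_j = 0 otherwise. The error is less than (1 + Y + Y²)/p < ε, so Lemma 5.3 applies. □

### 5.3 BCH5 with an Integer Cube

For speed, Rusu and Dobra implement BCH5 with the integer cube truncated to n bits:

$$f(S,i)=s_0\oplus S_0\cdot i\oplus S_1\cdot(i^3\bmod 2^n).$$

This substitution changes the complexity of range-summation.

THEOREM 5.5. *Range-summation for this variant is #P-hard, even if the seed has a single nonzero bit.*

PROOF. We imitate quadratics with ε ≤ 1. Let L = 2^κ be the least power of two exceeding 6(1 + Y)³/ε, and take n = 7κ. Let the seed select bit 6κ − 1 of the cube, so that ξ_i = sq(i³/L⁶). Use the offset

$$x=L+b_0L^3+b_1L^4+b_2L^5,$$

where b₀ = ⌊λ₀L/3⌋, b₁ = ⌊λ₁L/6⌋ and b₂ = ⌊λ₂L/3⌋. Then x + Y < 2ⁿ. Modulo L⁶ we have

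$$x^2\equiv L^2+2b_0L^4+2b_1L^5,\qquad x^3\equiv L^3+3b_0L^5.$$

Therefore x³/L⁶, 3x²/L⁶ and 3x/L⁶ are within 6/L, modulo 1, of λ₀, λ₁ and λ₂ respectively. For 0 ≤ y ≤ Y, it follows that (x + y)³/L⁶ differs from λ₀ + λ₁y + λ₂y², modulo 1, by at most

$$\frac{6(1+Y+Y^2)}{L}+\frac{Y^3}{L^6}\le\frac{6(1+Y)^3}{L}<\varepsilon.$$

Lemma 5.3 completes the proof. □

## 6. CONCLUSIONS

We determined the complexity of range-summation for every power scheme with fixed exponents in a polynomial basis, and for two schemes based on integer arithmetic. Table I collects the results.

| Scheme | Polynomial time | #P-hard |
|---|---|---|
| Power scheme with exponents D | all weights ≤ 2 | some weight ≥ 3 |
| BCHk | k ≤ 7 | k ≥ 8 |
| Polynomials over GF(2ⁿ) | k ≤ 7 | k ≥ 8 |
| Polynomials over primes | k = 2 | k ≥ 3 (randomized reductions) |
| BCH5 with an integer cube | – | yes |

Table I. Complexity of range-summation for worst-case seeds.

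The hardness results are asymptotic and use specially chosen seeds. They do not decide the complexity for a uniformly random seed, or for other bases of GF(2ⁿ). Within these limits, BCH can be range-summed up to 7-wise independence with its usual short seeds. Unless every #P function is computable in polynomial time, no choice of fixed exponents or of the irreducible polynomial extends this to 8-wise independence.

## REFERENCES

Aduri, P. and Tirthapura, S. 2005. Range efficient computation of F₀ over massive data streams. In *Proceedings of ICDE*. 32–43.

Alon, N., Babai, L., and Itai, A. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms 7,* 4, 567–583.

Alon, N., Matias, Y., and Szegedy, M. 1996. The space complexity of approximating the frequency moments. In *Proceedings of STOC*. 20–29.

Cai, J.-Y., Chen, X., Lipton, R., and Lu, P. 2010. On tractable exponential sums. arXiv:1005.2632.

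Calderbank, A. R., Gilbert, A., Levchenko, K., Muthukrishnan, S., and Strauss, M. 2005. Improved range-summable random variable construction algorithms. In *Proceedings of SODA*. 840–849.

Cheng, Q., Hill, J. E., and Wan, D. 2013. Counting value sets: algorithm and complexity. In *Proceedings of ANTS X*.

Ehrenfeucht, A. and Karpinski, M. 1990. The computational complexity of (XOR, AND)-counting problems. Tech. Rep. TR-90-033, ICSI, Berkeley.

Lauder, A. G. B. and Wan, D. 2008. Counting points on varieties over finite fields of small characteristic. In *Algorithmic Number Theory*. MSRI Publications 44, 579–612.

Lê, T. H., Liu, Y.-R., and Wooley, T. D. 2013. Equidistribution of polynomial sequences in function fields, with applications. arXiv:1311.0892.

MacWilliams, F. J. and Sloane, N. J. A. 1977. *The Theory of Error-Correcting Codes*. North-Holland.

Maeda, Y. and Yano, H. 2026. Quantum algorithms and hardness for point-count approximation over finite fields. arXiv:2608.23929.

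Manders, K. L. and Adleman, L. 1978. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences 16,* 2, 168–184.

Meng, J., Wang, H., Xu, J., and Ogihara, M. 2022. A dyadic simulation approach to efficient range-summability. In *Proceedings of ICDT*. arXiv:2109.06366.

Rusu, F. and Dobra, A. 2007. Pseudo-random number generation for sketch-based estimations. *ACM Transactions on Database Systems 32,* 2.

Wegman, M. N. and Carter, J. L. 1981. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences 22,* 3, 265–279.
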